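# Staffing Call-Centers From a Frontier of Arrival Rates: A Short Proof by Counting Calls

Claude

*Autonomous unpublished manuscript*

We consider the chance-constrained staffing problem of Gurvich, Luedtke and Tezcan, a multi-class, multi-pool model with Poisson arrivals at uncertain rates and exponential service and patience times. Their main theorem says that a solution meeting the abandonment targets on a finite *staffing frontier*, under an admissible routing rule, satisfies the chance constraint and has an explicitly bounded optimality gap. We prove this theorem in full, including the static lower bound on which it rests. One counting inequality and Fatou's lemma replace the original sample-path fluid analysis. We also give a short proof of their discretization bound, allowing the router to split arrivals at random, as their proof does. Our constant in that bound is not explicit, and is uniform over targets bounded away from 0 and 1. An example shows that it cannot be uniform over all targets, as originally stated.

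## 1 Introduction

We consider a call center that must choose its staffing before it knows its arrival rates. Each customer class has a target for the fraction of callers who abandon. The manager wants all the targets to hold with probability at least $1-\delta$ over the rates, at the least salary cost.

Gurvich, Luedtke and Tezcan [6] treat this problem in two steps. They first solve a Random Static Planning Problem (RSPP), which ignores queueing and yields a staffing vector $\bar N$ and a finite frontier of rate vectors. They then add agents until the targets hold on the frontier. Their main theorem, Theorem 7.1 of [6], justifies the procedure: its output is feasible, and the excess cost is at most the error made in solving the RSPP plus the cost of the added agents.

The difficulty of that theorem lies in showing that the RSPP value is a lower bound on the cost under *every* admissible routing rule (Theorem 6.1 of [6]). The proof in [6] is by contradiction. It assigns a time-changed Poisson process to each agent and skill, compares the system with an infinite-server queue to control the queues almost surely, and applies strong laws to all the arrival and service processes. It then extracts convergent subsequences along each sample path.

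Our proof uses two observations:

- (a) A caller who has neither abandoned nor finished service is either with an agent or has patience left. The expected number of such callers is bounded over time, whatever the routing.
- (b) Staffing in the RSPP is continuous, so we may enlarge it by a factor $s>1$ and let $s\downarrow1$ in the final cost inequality.

Together these let us write down a static allocation directly. It is $s$ times the expected average allocation of agents over one finite interval. No long-run allocation has to be constructed, and no stability result is needed.

For completeness we also treat the two discretization theorems of [6], on which the main theorem does not depend. One of them, Theorem 5.1 of [6], asserts a constant that is independent of the abandonment targets. We show that this clause is false. With random splitting of arrivals allowed, we prove the stated inequality with a non-explicit constant that is uniform over targets bounded away from 0 and 1.

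The paper proceeds as follows. In §2 we illustrate the argument with one class and one pool. We review earlier work in §3 and give the model in §4. The lower bound is the subject of §5 and the main theorem that of §6. Discretization of the staffing problem is treated in §7, and §8 concludes. All proofs are in the e-companion. The complete proof of the main theorem consists of the proofs of Lemma 5.1, Theorem 5.2 and Theorem 6.2.

## 2 The argument for one class and one pool

Suppose that calls arrive at a known rate $\lambda$, have patience rate $\theta$, and are handled by $N$ agents of rate $\mu$. Of the $\lambda t$ calls expected by time $t$, on average at most $\mu Nt$ have been completed, at most $N$ are in service, and at most $\lambda/\theta$ are waiting. The others have abandoned. If the long-run abandonment fraction is at most $\alpha$, then
$$\lambda(1-\alpha)t\le \mu Nt+N+\lambda/\theta+o(t),$$
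which gives the static constraint $\lambda(1-\alpha)\le\mu N$.

In a network the same count applies to each class. The term $\mu N$ is replaced by the capacity that the class receives on average during $[0,t]$. These averages may oscillate as $t$ grows, but we will need them at only one large value of $t$.

## 3 Related Literature

Two streams of work are relevant. The first concerns static planning for queueing systems. Static planning problems for parallel servers appear in [7], and [3] proves an asymptotic linear-programming lower bound for call centers with random rates. The chance-constrained model, the RSPP, the frontier and the theorems reproved here are due to [6]. We know of no proof of the main theorem other than the one given there.

The second stream bounds the performance of all policies by showing that expected time averages satisfy a linear program. This is a standard method, and we do not claim it as new. For dynamic matching with abandonment see [1, 5]. Closest to our argument are Lemma 1 of [8], which takes expectations in a finite-horizon flow balance, and Lemma 2.1 and Proposition 2.3 of [2], which bound the waiting population by those whose patience has not expired. Those results bound an expected reward. Here the hypothesis is an almost-sure long-run constraint, and the conclusion must be an inclusion between sets of rates. Fatou's lemma and the factor $s$ make this passage.

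The short deduction of the main theorem from the lower bound follows [6], as does the proof of Theorem 5.3. In §7, the idea of diverting calls at random to extra agents is also taken from [6]. There the diversion probability is computed from an estimate of the arrival rate, and the estimation error must be controlled. We fix the probability in advance, which gives an exact formula for the performance of the new rule.

## 4 Network model and problem formulation

There are $I$ customer classes and $J$ agent pools. Pool $j$ has $N_j$ agents, each costing $c_j>0$, and we write $|N|=\sum_jN_j$. Given a rate vector $\lambda\in(0,\infty)^I$, the classes arrive as independent Poisson processes. A class-$i$ caller has exponential patience with rate $\theta_i>0$ and abandons if it expires before service begins. Service of class $i$ by pool $j$ is exponential with rate $\mu_{ij}$, and we put $\mu_{ij}=0$ if the pool lacks that skill. These primitives are independent, and a fixed finite number of callers is present at time 0. For each class we fix a pool $j(i)$ with $\mu_i:=\mu_{i,j(i)}>0$.

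The rate vector is the realization of a random vector $\Lambda$ with an arbitrary distribution on $(0,\infty)^I$. Vector inequalities are componentwise, and $\mathbf 1=(1,\dots,1)$.

**Quality-of-Service constraints:** Let $A_i(t)$, $R_i(t)$ and $D_i(t)$ count class-$i$ arrivals, abandonments and service completions in $(0,t]$. For a routing rule $\pi$, let
$$a_i(\lambda,N,\pi):=\operatorname*{ess\,sup}\ \limsup_{t\to\infty}\frac{R_i(t)}{A_i(t)}.$$
Thus $a_i\le\alpha_i$ means that the upper limit is at most $\alpha_i$ almost surely, which is condition (3) of [6]. Given targets $\alpha_i\in(0,1)$, the rates *covered* by $(N,\pi)$ form the set
$$\mathcal S(N,\pi):=\{\lambda\in(0,\infty)^I:\ a_i(\lambda,N,\pi)\le\alpha_i\text{ for all }i\}.$$
As the formulation in [6] presupposes, this set is taken to be measurable.

**Definition 4.1 (admissible routing rules)** *A rule is admissible if it is non-anticipative, is not given the realized rates, and is monotone, meaning that each $a_i(\lambda,N,\pi)$ is nondecreasing in $\lambda$. The family of such rules is $\Pi$.*

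Call $S\subseteq(0,\infty)^I$ a *lower set* if $0<x\le y\in S$ implies $x\in S$. By monotonicity, $\mathcal S(N,\pi)$ is a lower set for every $\pi\in\Pi$.

**The staffing and routing problem:** For a risk level $\delta\in(0,1)$, the problem is
$$z^*:=\min\big\{c\cdot N:\ \mathbb P(\Lambda\in\mathcal S(N,\pi))\ge1-\delta,\ N\in\mathbb Z_+^J,\ \pi\in\Pi\big\}.\tag{1}$$

**Expected service completions:** Let $Y_{ij}(u)$ be the number of pool-$j$ agents serving class $i$ at time $u$. With exponential services and a non-anticipative rule, $D_i$ has the bounded stochastic intensity $\sum_j\mu_{ij}Y_{ij}(u-)$. The mean of a counting process equals the expected integral of its intensity [4, Chapter II], so
$$\mathbb E D_i(t)=\sum_j\mu_{ij}\,\mathbb E\int_0^tY_{ij}(u)\,du.\tag{2}$$

## 5 The random static planning problem (RSPP)

For $N\in\mathbb R_+^J$, let $\mathcal B(N)$ be the set of $\lambda\in\mathbb R_+^I$ for which some allocation $\nu\in\mathbb R_+^{I\times J}$ satisfies
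$$\sum_j\mu_{ij}\nu_{ij}\ge\lambda_i(1-\alpha_i)\ \text{ for all }i,\qquad \sum_i\nu_{ij}\le N_j\ \text{ for all }j.\tag{3}$$
The RSPP is
$$z_{RSPP}:=\inf\big\{c\cdot N:\ \mathbb P(\Lambda\in\mathcal B(N))\ge1-\delta,\ N\in\mathbb R_+^J\big\}.\tag{4}$$

The following lemma is the network version of the count in §2.

**Lemma 5.1** *For every $N\in\mathbb Z_+^J$, every non-anticipative rule $\pi$ and every $s>1$,*
$$\mathcal S(N,\pi)\subseteq\mathcal B(sN).$$

**Theorem 5.2 (Theorem 6.1 of [6])** *If $(N,\pi)$ is feasible for (1), then $z_{RSPP}\le c\cdot N$.*

### 5.1 Fixed grid approximation

One way to solve (4) approximately is to round the rates up. Fix a resolution $\Delta>0$ and a positive multiple $b$ of $\Delta$. Put $\hat\Lambda_i:=\Delta(\lfloor\Lambda_i/\Delta\rfloor+1)$, so that
$$\Lambda\le\hat\Lambda\le\Lambda+\Delta\mathbf 1.\tag{5}$$
The grid problem, which [6] encodes as a mixed-integer program, is
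$$\min\big\{c\cdot N:\ \mathbb P\big(\Lambda\in[0,b)^I,\ \hat\Lambda\in\mathcal B(N)\big)\ge1-\delta,\ N\in\mathbb R_+^J\big\}.\tag{6}$$

**Theorem 5.3 (Theorem 6.2 of [6])** *Suppose that (4) has an optimal solution $N^R$, and that $b$ is large enough that $\mathcal B(N^R)\subseteq[0,b)^I$. Then every optimal solution of (6) is feasible for (4) and costs at most $z_{RSPP}+\Delta\sum_ic_{j(i)}/\mu_i$.*

## 6 Back to the staffing problem

**Definition 6.1 (staffing frontier)** *A finite set $\mathcal F$ of rate vectors is a $\delta$-feasible staffing frontier if $\mathbb P(\Lambda\le f\text{ for some }f\in\mathcal F)\ge1-\delta$.*

In [6] the points of $\mathcal F$ are also required not to dominate one another. We do not need this.

Take such a frontier and a vector $\bar N\in\mathbb R_+^J$ with
$$c\cdot\bar N\le z_{RSPP}+\epsilon.\tag{7}$$
They may come from the grid, from sampling, or from any other method. The second step of the procedure looks for $N\in\mathbb Z_+^J$ and $\pi\in\Pi$ such that
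$$N\ge\bar N,\qquad a_i(f,N,\pi)\le\alpha_i\ \text{ for all }i\text{ and all }f\in\mathcal F.\tag{8}$$

**Theorem 6.2 (main theorem; Theorem 7.1 of [6])** *Let $\mathcal F$ be a $\delta$-feasible staffing frontier, let $\bar N$ satisfy (7), and let $(\check N,\check\pi)\in\mathbb Z_+^J\times\Pi$ satisfy (8). Then $(\check N,\check\pi)$ is feasible for (1). Moreover, if $N^*$ is an optimal staffing vector for (1), then*
$$|c\cdot\check N-c\cdot N^*|\le\epsilon+\sum_jc_j|\check N_j-\bar N_j|.\tag{9}$$

## 7 Discretizing the staffing problem itself

If coverage of any given rate vector can be tested, the grid can be applied to (1) directly:
$$z^*(\Delta):=\min\big\{c\cdot N:\ \mathbb P\big(\Lambda\in[0,b)^I,\ \hat\Lambda\in\mathcal S(N,\pi)\big)\ge1-\delta,\ N\in\mathbb Z_+^J,\ \pi\in\Pi\big\}.\tag{10}$$
This is problem (8) of [6]. Theorem 5.1 of [6] compares it with a *truncated* form of (1), in which all rates outside a certain set containing $[0,b)^I$ count as uncovered.

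In this section routing rules may use *random splitting*: arriving calls may be assigned at random to separate groups of agents, each with its own first-come-first-served queues. The proof in [6] uses the same freedom. Let $\bar c:=\max_jc_j$.

**Theorem 7.1 (Theorem 5.1 of [6], corrected)** *Allow random splitting and fix $\eta\in(0,1/2]$. There are constants $C$ and $b_0$ such that the following holds for all $\alpha\in[\eta,1-\eta]^I$, all $\Delta>0$ and all multiples $b\ge b_0$ of $\Delta$. Truncation does not change the optimal value of (1), and*
$$0\le z^*(\Delta)-z^*\le\max\{\bar cI,\ C\Delta\}.\tag{11}$$
*The constants may depend on $\eta$, $\delta$, the network, the costs and the law of $\Lambda$.*

The proof has two parts. The first shows that extra agents dilate the covered set.

**Lemma 7.2** *Allow random splitting. Let $\pi\in\Pi$, $\mathcal S(N,\pi)\subseteq(0,\beta]^I$, $s>1$ and $0<\gamma\le\min_i\alpha_i\mu_i$. Obtain $N'$ from $N$ by adding, for each class $i$, $m=\lceil(s-1)\beta/\gamma\rceil$ agents to pool $j(i)$. Then some $\pi'\in\Pi$ satisfies $\mathcal S(N',\pi')\supseteq s\,\mathcal S(N,\pi)$.*

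The second shows that a dilation absorbs a small shift. It involves no queueing.

**Lemma 7.3** *Fix $\beta>0$ and $s>1$. There is $\Delta_0>0$ such that every measurable lower set $S\subseteq(0,\beta]^I$ with $\mathbb P(\Lambda\in S)\ge1-\delta$ satisfies $\mathbb P(\Lambda+\Delta_0\mathbf 1\in sS)\ge1-\delta$.*

In [6] the constant $C$ is stated to be independent of $\alpha$ altogether. This fails already for one class and one pool.

**Proposition 7.4** *Let $I=J=1$ and $c=\mu=\theta=1$, and let $\Lambda$ have any law on $(0,\infty)$. Choose $\ell$ with $\mathbb P(\Lambda\le\ell)\ge1-\delta$ and fix $\Delta=2\ell$. Along the targets $\alpha^{(n)}=\ell^n/(n+1)!$ we have $z^*(\Delta)-z^*\to\infty$. This holds however the multiples $b$ of $\Delta$ are chosen, and whether or not (1) is truncated.*

## 8 Discussion

The table lists what replaces each step of the lower-bound proof in [6].

| Step in [6] | Step here |
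|---|---|
| A time-changed process and a strong law for each agent and skill | The mean identity (2) |
| Comparison with a recurrent queue, to show that queues are almost surely $o(t)$ | At most $\lambda_i/\theta_i$ callers have patience left, on average |
| Path-dependent subsequences for abandonments and allocations | Fatou's lemma and one deterministic time $t$ |
| Contradiction with infeasibility of the static constraints | An explicit solution of those constraints with staffing $sN$ |

**Other patience distributions** The proof of Lemma 5.1 uses patience only through its mean. Theorems 5.2 and 6.2 therefore hold for independent patience times with any finite-mean distribution for each class.

**What is not addressed** The constant in Theorem 7.1 comes from a compactness argument, and we do not determine its behavior as a target approaches 1. We also do not treat asymptotic optimality for large centers, which [6] discusses without stating a theorem.

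---

# e-companion

The results are proved in the order in which they were stated.

## EC1 Proofs for §5 and §6

**Proof of Lemma 5.1:** Fix $\lambda\in\mathcal S(N,\pi)$, run the system at these rates, and put
$$\nu_{ij}(t):=\frac1t\,\mathbb E\int_0^tY_{ij}(u)\,du.$$
Clearly $\sum_i\nu_{ij}(t)\le N_j$ for every $t>0$.

Let $W_i(t)$ count the class-$i$ arrivals in $(0,t]$ whose arrival time plus patience exceeds $t$. Then $\mathbb EW_i(t)=\lambda_i\int_0^te^{-\theta_iu}du\le\lambda_i/\theta_i$. An arrival that has not abandoned by time $t$ has been completed, is in service, or is counted by $W_i(t)$. Hence
$$(A_i(t)-R_i(t))^+\le D_i(t)+|N|+W_i(t).\tag{EC1}$$
Take expectations, divide by $t$, and use (2) and Fatou's lemma:
$$\liminf_{t\to\infty}\sum_j\mu_{ij}\nu_{ij}(t)\ \ge\ \mathbb E\left[\liminf_{t\to\infty}\frac{A_i(t)}t\Big(1-\frac{R_i(t)}{A_i(t)}\Big)^+\right]\ \ge\ \lambda_i(1-\alpha_i).\tag{EC2}$$
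The last step holds because $A_i(t)/t\to\lambda_i$ almost surely and $\lambda$ is covered.

Since $s>1$ and there are finitely many classes, some $t$ satisfies $s\sum_j\mu_{ij}\nu_{ij}(t)\ge\lambda_i(1-\alpha_i)$ for all $i$. The allocation $s\nu(t)$ then satisfies (3) with staffing $sN$. ■

**Proof of Theorem 5.2:** By Lemma 5.1, $\mathbb P(\Lambda\in\mathcal B(sN))\ge\mathbb P(\Lambda\in\mathcal S(N,\pi))\ge1-\delta$ for every $s>1$. Thus $z_{RSPP}\le s\,c\cdot N$. Let $s\downarrow1$. ■

**Proof of Theorem 5.3:** Since $\Lambda\le\hat\Lambda$, feasibility for (6) implies feasibility for (4). Obtain $N'$ from $N^R$ by adding, for each $i$, the amount $\Delta/\mu_i$ to pool $j(i)$. Allocating this amount to class $i$ raises its capacity by $\Delta$. So by (5), $\Lambda\in\mathcal B(N^R)$ implies $\hat\Lambda\in\mathcal B(N')$. It also implies $\Lambda\in[0,b)^I$. Hence $N'$ is feasible for (6), and its cost is the stated bound. ■

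**Proof of Theorem 6.2:** The lower set $\mathcal S(\check N,\check\pi)$ contains $\mathcal F$, so it contains $\Lambda$ with probability at least $1-\delta$. Thus $(\check N,\check\pi)$ is feasible for (1). Optimality of $N^*$, Theorem 5.2 and (7) now give, in turn,
$$0\le c\cdot\check N-c\cdot N^*\le c\cdot\check N-z_{RSPP}\le\epsilon+c\cdot(\check N-\bar N),$$
which implies (9). ■

## EC2 Proofs for §7

We first record the behavior of one agent with a private queue.

**Lemma EC2.1** *Let $h(r)$ be the almost-sure long-run abandonment fraction of a non-idling single-server queue with Poisson arrival rate $r$, exponential service rate $\mu$ and exponential patience rate $\theta>0$. Then $h$ is nondecreasing and $h(r)\le r/\mu$.*

**Proof:** The number in system is an ergodic birth–death process. Its stationary law satisfies $rp_k=(\mu+k\theta)p_{k+1}$. By the ergodic theorem,
$$h(r)=\frac1r\sum_{k\ge0}k\theta\,p_{k+1}=\sum_{k\ge0}p_k\,g(k),\qquad g(k):=\frac{k\theta}{\mu+k\theta}.$$
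Hence $h(r)\le1-p_0=\sum_{k\ge0}p_{k+1}\le r/\mu$. Also $p_k$ is proportional to $w_kr^k$, with $w_k$ independent of $r$. Differentiating gives $rh'(r)=\operatorname{Cov}(K,g(K))$, where $K$ has law $p$. This is nonnegative because $g$ is increasing. ■

We write $h_i$ for this function with parameters $\mu_i$ and $\theta_i$.

**Proof of Theorem 7.1:** We use Lemmas 7.2 and 7.3, which are proved below. Put $\gamma:=\eta\min_i\mu_i$.

We first bound the covered set. Choose $\ell$ with $\mathbb P(\Lambda\le\ell\mathbf 1)\ge1-\delta$, and split each class $i$ uniformly at random among $\lceil\ell/\gamma\rceil$ agents of pool $j(i)$ with private queues. By Lemma EC2.1 this rule is admissible, and it is feasible for (1) whenever $\alpha\ge\eta\mathbf 1$. Only finitely many staffing vectors cost no more than this one. So (1) has an optimal solution $(N^*,\pi^*)$ with $|N^*|\le n$, where $n$ does not depend on $\alpha$. Lemma 5.1 with factor 2, together with $1-\alpha_i\ge\eta$, gives
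$$S:=\mathcal S(N^*,\pi^*)\subseteq(0,\beta]^I,\qquad\beta:=\frac{2n}{\eta}\max_{i,j}\mu_{ij}.$$

Set $s:=1+\gamma/\beta$ and $b_0:=s\beta$. For $b\ge b_0$ we have $S\subseteq[0,b)^I$, so truncation does not change the optimal value. The first inequality in (11) follows from $\Lambda\le\hat\Lambda$ and monotonicity.

For the second, take $\Delta_0$ from Lemma 7.3 and put $k:=\max\{1,\Delta/\Delta_0\}$. With probability at least $1-\delta$ we have $\Lambda+\Delta_0\mathbf 1\in sS$. On that event $\Lambda\in[0,b)^I$ and
$$\hat\Lambda\le\Lambda+\Delta\mathbf 1\le k(\Lambda+\Delta_0\mathbf 1)\in ksS.$$
Lemma 7.2 with factor $ks$ therefore gives a feasible solution of (10) of cost at most $z^*+\bar cIm$, where $m=\lceil(ks-1)\beta/\gamma\rceil$. If $\Delta\le\Delta_0$, then $m=1$. Otherwise $m\le ks\beta/\gamma+1\le(2+\beta/\gamma)\Delta/\Delta_0$. So (11) holds with $C=\bar cI(2+\beta/\gamma)/\Delta_0$. ■

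**Proof of Lemma 7.2:** Define $\pi'$ as follows. Each arriving call is sent, independently with probability $1/s$, to the original system, which runs $\pi$ on its own history. Otherwise it joins the private queue of one of the $m$ new agents for its class, chosen uniformly.

Independent splitting of Poisson processes gives independent Poisson processes. So at rates $\lambda$ the original system behaves exactly as $(N,\pi)$ does at rates $\lambda/s$, and each new class-$i$ agent receives calls at rate $(1-1/s)\lambda_i/m$. The fraction of each class sent to the original system tends to $1/s$ almost surely, and the abandonment fractions of the private queues converge almost surely to constants. Therefore
$$a_i(\lambda,N',\pi')=\frac1s\,a_i\Big(\frac\lambda s,N,\pi\Big)+\Big(1-\frac1s\Big)\,h_i\Big(\frac{(s-1)\lambda_i}{sm}\Big).\tag{EC3}$$
Both terms are nondecreasing in $\lambda$. The rule uses neither the rates nor the future, so $\pi'\in\Pi$.

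If $\lambda/s\in\mathcal S(N,\pi)$, the argument of $h_i$ is at most $(s-1)\beta/m\le\gamma\le\alpha_i\mu_i$. By Lemma EC2.1, (EC3) is then a weighted average of two numbers that are at most $\alpha_i$. ■

**Proof of Lemma 7.3:** Suppose not. Then there are $\Delta_n\downarrow0$ and lower sets $S_n\subseteq(0,\beta]^I$ with
$$\mathbb P(\Lambda\in S_n)\ge1-\delta>\mathbb P(\Lambda+\Delta_n\mathbf 1\in sS_n).\tag{EC4}$$
Passing to a diagonal subsequence, we may assume that each rational point lies either in finitely many $S_n$ or in all but finitely many. Let $S$ be the set of points lying in infinitely many $S_n$. It is a bounded lower set, and $\mathbb P(\Lambda\in S)\ge\limsup_n\mathbb P(\Lambda\in S_n)\ge1-\delta$.

Rational points are dense in a lower set. So for each $x$ in the closure of $S$ there is a rational $q\in S$ with $x_i<sq_i$ for all $i$. Indeed, coordinates with $x_i>0$ satisfy this when $q$ is close to $x$, and those with $x_i=0$ satisfy it because $q_i>0$. The open sets
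$$\{x\in\mathbb R^I:\ x_i+d<sq_i\text{ for all }i\},\qquad q\in S\cap\mathbb Q^I,\ d>0,$$
thus cover the compact closure of $S$. Take a finite subcover. For large $n$, all its points $q$ lie in $S_n$ and all its numbers $d$ exceed $\Delta_n$. Then $S+\Delta_n\mathbf 1\subseteq sS_n$, contradicting (EC4). ■

**Proof of Proposition 7.4:** Every caller leaves at rate 1, whether waiting or in service. Under any non-anticipative rule the number in system is therefore an $M/M/\infty$ process. Its limiting law is that of a Poisson variable $X_\lambda$ with mean $\lambda$. Put
$$\phi(\lambda,n):=\frac{\mathbb E(X_\lambda-n)^+}{\lambda}=\mathbb E\Big(1-\frac n{X_\lambda+1}\Big)^+.$$
This function is nondecreasing in $\lambda$ and nonincreasing in $n$. It is the abandonment fraction of the non-idling rule with $n$ agents, so that rule is admissible.

Under any rule with $n$ agents, the number of busy agents is at most the smaller of $n$ and the number in system. If $\lambda$ is covered, (EC2) therefore gives $\lambda(1-\alpha)\le\mathbb E\min\{X_\lambda,n\}$, that is, $\alpha\ge\phi(\lambda,n)$.

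For integers $x\ge0$ we have $1\{x=n+1\}\le(x-n)^+\le\binom{x}{n+1}$. Taking expectations,
$$e^{-\lambda}\frac{\lambda^n}{(n+1)!}\le\phi(\lambda,n)\le\frac{\lambda^n}{(n+1)!}.\tag{EC5}$$

Let $n$ be large enough that $\alpha^{(n)}<1$. By (EC5), $n$ non-idling agents cover $(0,\ell]$ at target $\alpha^{(n)}$. Hence $z^*\le n$, and the same holds after truncation because $b\ge\Delta>\ell$.

On the other hand $\hat\Lambda\ge\Delta=2\ell$ always, so every feasible solution of (10) covers the rate $2\ell$. For each fixed integer $k\ge0$, (EC5) gives
$$\frac{\phi(2\ell,n+k)}{\alpha^{(n)}}\ge e^{-2\ell}\,2^n\Big(\frac{2\ell}{n+k+1}\Big)^k\longrightarrow\infty\quad\text{as }n\to\infty.$$
So for large $n$, no rule covers $2\ell$ with $n+k$ or fewer agents, and $z^*(\Delta)-z^*>k$. Since $k$ is arbitrary, the gap tends to infinity. ■
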